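# A SHORT PROOF OF GLOBAL CONVERGENCE FOR THE INNER ITERATION OF A PRIMAL-DUAL EXTERIOR POINT METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract:** Igarashi and Yabe proposed a line search algorithm that solves the shifted KKT conditions of a nonlinear optimization problem for fixed smoothing and penalty parameters. We give a short, self-contained proof of their theorem that the iterates have an accumulation point and that every accumulation point satisfies these conditions. The assumptions are that the problem functions are continuously differentiable, the primal iterates and Hessian approximations are bounded, and the condensed Newton matrices are uniformly positive definite. The proof compares each iterate with one auxiliary point, whose residual is given exactly by the Newton equations.

**Key words:** *nonlinear optimization, primal-dual exterior point method, shifted KKT conditions, line search, global convergence*

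**Mathematics Subject Classification:** *65K05, 90C30*

## 1 Introduction

We study a method for the nonlinear program

$$\text{minimize } f(x)\quad\text{subject to}\quad g(x)=0,\ x\ge 0, \tag{1.1}$$

with continuously differentiable $f:\mathbf R^n\to\mathbf R$ and $g:\mathbf R^n\to\mathbf R^m$.

Exterior point methods allow the iterates to violate the bounds $x\ge0$. Yamashita and Tanabe [8] obtained a primal-dual method of this type by smoothing an exact penalty for the bounds and confining their multipliers $z$ to a box. Forsgren and Gill [2] and Yamashita and Yabe [9] used quadratic penalties for the equality constraints in interior point methods. Igarashi and Yabe [5] combined the two approaches. Their main result [5, Theorem 3.7] is the global convergence of the inner iteration, Algorithm LS, to shifted KKT (SKKT) points.

The merit function of Algorithm LS does not involve $z$, so a general theorem on descent methods, such as that in Bertsekas [1, Proposition 1.2.1], does not by itself give the result. The proof in [5] estimates the diagonal term of the condensed Newton matrix, derives two-sided bounds for that matrix, and bounds the search directions. It then separates two kinds of subsequences of step sizes, and uses strict interiority of the limiting multiplier to show that full steps in $z$ are eventually taken. This identifies the limit of $z_{k+1}$ along a subsequence on which $(x_k,y_k)$ converges. A further shift of index, not written out there, is needed to treat a given accumulation point of $(x_k,y_k,z_k)$.

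Fountoulakis and Gondzio [3] analyzed a closely related method for unconstrained, strongly convex $l_1$-regularized problems. They project the dual variables onto a box, bound the step sizes below by means of Hessian bounds, and pass to the limit through the projection once the primal sequence is known to converge. We borrow their view of the dual update as a projection. Under the assumptions of [5], however, the primal sequence is only known to be bounded.

Our proof rests on the auxiliary point

$$\bar w_k=(x_k,\ y_k+\Delta y_k,\ z_k+\Delta z_k),$$

which appears in [5, Lemma 3.2] for the degenerate case $\Delta x_k=0$. We use it at every iteration. Because the SKKT residual is affine in the multipliers, its value at $\bar w_k$ is an explicit matrix times $\Delta x_k$. This one identity gives the descent property, the stationarity of the limits and the control of $z$. None of the intermediate steps of [5] listed above is needed, nor is a lower bound on the step sizes.

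For the line search we use the classical device of applying the mean value theorem to the last rejected trial point. See Grippo, Lampariello and Lucidi [4], and, for versions based on uniform continuity of the gradient, Salzo [7] and Mannel [6]. The argument is given in full, and no result of the cited papers is assumed.

Section 2 introduces the SKKT residual and two of its properties. Section 3 states the algorithm and proves the theorem, and Section 4 contains closing remarks.

## 2 Preliminaries

Fix positive parameters $\mu$, $\rho$ and $\sigma$. We follow the notation of [5], but suppress the dependence on $\mu$. All norms are Euclidean, $e=(1,\dots,1)^T$, and $A(x)$ is the Jacobian matrix of $g$. Write $w=(x,y,z)\in\mathbf R^n\times\mathbf R^m\times\mathbf R^n$, $p=(x,y)$ and $\mathbf R^n_\rho=[0,\rho]^n$.

For $a\in\mathbf R$, put

$$u(a)=\sqrt{a^2+\mu^2},\qquad h(a)=\tfrac12\,(u(a)-a).$$

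Then $u\ge\mu$, $0<h<u$ and $h'=-h/u$. With $U(x)=\operatorname{diag}(u(x_i))$ and $H(x)=\operatorname{diag}(h(x_i))$, define the residual

$$r(w)=\begin{pmatrix}r_1(w)\\ r_2(w)\\ r_3(w)\end{pmatrix}
=\begin{pmatrix}\nabla f(x)-A(x)^Ty-z\\ g(x)+\mu y\\ U(x)z-\rho H(x)e\end{pmatrix}. \tag{2.1}$$

A point $w$ is an *SKKT point* if $r(w)=0$ and $z\in\mathbf R^n_\rho$. The penalty function $F_0$ and the merit function $F$ are

$$F_0(x)=f(x)+\rho\sum_{i=1}^n h(x_i)+\frac1{2\mu}\|g(x)\|^2,\qquad
F(p)=F_0(x)+\frac\sigma2\|g(x)+\mu y\|^2. \tag{2.2}$$

The residual determines the gradient of $F_0$ and controls the distance from $z$ to the box.

**Lemma 2.1.** *Every $w=(x,y,z)$ satisfies*

$$\nabla F_0(x)=r_1(w)+\frac1\mu A(x)^Tr_2(w)+U(x)^{-1}r_3(w), \tag{2.3}$$

$$\operatorname{dist}(z,\mathbf R^n_\rho)\le\frac1\mu\|r(w)\|. \tag{2.4}$$

*Proof.* Let $\zeta=\rho U(x)^{-1}H(x)e$, so that $U(x)^{-1}r_3(w)=z-\zeta$. Both sides of (2.3) equal $\nabla f(x)-\zeta+A(x)^Tg(x)/\mu$. Since $0<h<u$, we have $\zeta\in\mathbf R^n_\rho$, and $u\ge\mu$ gives $\|z-\zeta\|\le\|r_3(w)\|/\mu$. □

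## 3 Algorithm and Its Global Convergence

We recall the algorithm of [5] in Section 3.1 and prove its convergence in Section 3.2.

### 3.1 Finding an approximate SKKT point

At an iterate $w_k$, set $A_k=A(x_k)$, $U_k=U(x_k)$ and $V_k=V(w_k)$, where

$$V(w)=\operatorname{diag}\left(\frac{x_i(z_i-\rho/2)}{u(x_i)}+\frac\rho2\right).$$

The direction $\Delta w_k=(\Delta x_k,\Delta y_k,\Delta z_k)$ solves the Newton equations

$$J_k\Delta w_k=-r(w_k),\qquad
J_k=\begin{pmatrix}G_k&-A_k^T&-I\\ A_k&\mu I&0\\ V_k&0&U_k\end{pmatrix}. \tag{3.1}$$

In [5], $G_k$ is the Hessian of the Lagrangian or an approximation to it. Here it may be any $n\times n$ matrix. We write

$$\Delta p_k=(\Delta x_k,\Delta y_k),\qquad \delta_k=-\nabla F(p_k)^T\Delta p_k,\qquad B_k=G_k+\frac1\mu A_k^TA_k+U_k^{-1}V_k,$$

and call $B_k$ the condensed Newton matrix.

**Algorithm LS**

**Step 0.** Choose $w_0$ with $z_0\in\mathbf R^n_\rho$, constants $\beta,\varepsilon_0\in(0,1)$ and a tolerance $\varepsilon'>0$. Put $k=0$.

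**Step 1.** Stop if $\|r(w_k)\|\le\varepsilon'$.

**Step 2.** Solve (3.1) for $\Delta w_k$.

**Step 3.** Let $\alpha_k$ be the largest $\alpha\in\{1,\beta,\beta^2,\dots\}$ such that

$$F(p_k+\alpha\Delta p_k)-F(p_k)\le-\varepsilon_0\alpha\delta_k. \tag{3.2}$$

For each $i$, let $\alpha_{ik}$ be the largest $\alpha\in[0,1]$ such that $0\le(z_k)_i+\alpha(\Delta z_k)_i\le\rho$.

**Step 4.** Put $p_{k+1}=p_k+\alpha_k\Delta p_k$ and $(z_{k+1})_i=(z_k)_i+\alpha_{ik}(\Delta z_k)_i$ for each $i$.

**Step 5.** Increase $k$ by one and return to Step 1.

The following lemma describes the auxiliary point $\bar w_k=(x_k,\,y_k+\Delta y_k,\,z_k+\Delta z_k)$.

**Lemma 3.1.** *At every iteration of Algorithm LS,*

$$r(\bar w_k)=-\begin{pmatrix}G_k\\ A_k\\ V_k\end{pmatrix}\Delta x_k, \tag{3.3}$$

$$\|w_{k+1}-\bar w_k\|\le\|\Delta p_k\|+\frac1\mu\|r(\bar w_k)\|. \tag{3.4}$$

*Proof.* For $x=x_k$, the map $r$ is affine in $(y,z)$, and its linear part consists of the last two block columns of $J_k$. Hence (3.1) gives

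$$r(\bar w_k)=r(w_k)+J_k(0,\Delta y_k,\Delta z_k)=-J_k(\Delta x_k,0,0),$$

which is (3.3).

The $p$-part of $w_{k+1}-\bar w_k$ is $(\alpha_k\Delta x_k,(\alpha_k-1)\Delta y_k)$, of norm at most $\|\Delta p_k\|$. Each component of $z$ either takes its full step or stops at the bound it would cross. Thus $z_{k+1}$ is the point of $\mathbf R^n_\rho$ nearest to $z_k+\Delta z_k$, and (2.4) at $\bar w_k$ bounds the $z$-part by $\|r(\bar w_k)\|/\mu$. □

### 3.2 Global convergence of Algorithm LS

We work under the following conditions.

**Assumption G**

**(G1)** $f$ and $g$ are continuously differentiable.

**(G2)** $\{x_k\}$ is bounded.

**(G3)** $\{G_k\}$ is bounded, and there is $\lambda>0$ such that $v^TB_kv\ge\lambda\|v\|^2$ for all $k$ and all $v\in\mathbf R^n$.

These are the assumptions of [5], except that (G1) there asks for two continuous derivatives. It is remarked in [5] that one suffices for quasi-Newton matrices, and our form of (G1) covers both cases.

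The next lemma refines the descent formula of [5, Lemma 3.4] so that it controls the whole direction $\Delta p_k$.

**Lemma 3.2.** *Under Assumption G, there is $\gamma>0$ such that $\delta_k\ge\gamma\|\Delta p_k\|^2$ for all $k$.*

*Proof.* Substituting (3.3) into (2.3) at $\bar w_k$ gives $\nabla F_0(x_k)=-B_k\Delta x_k$. With $c_k=g(x_k)+\mu y_k$, the second row of (3.1) reads $A_k\Delta x_k+\mu\Delta y_k=-c_k$. Therefore

$$\delta_k=-\nabla F_0(x_k)^T\Delta x_k-\sigma c_k^T(A_k\Delta x_k+\mu\Delta y_k)\ge\lambda\|\Delta x_k\|^2+\sigma\|c_k\|^2.$$

Since $\Delta y_k=-(c_k+A_k\Delta x_k)/\mu$ and $\{A_k\}$ is bounded, $\|\Delta p_k\|^2$ is at most a fixed multiple of the right-hand side. □

We can now prove [5, Theorem 3.7]. The test in Step 1 plays no part in the argument, so the statement also applies when that step is omitted.

**Theorem 3.3.** *Let $\{w_k\}$ be an infinite sequence produced by Algorithm LS, with or without Step 1, for which Assumption G holds. Then $\{w_k\}$ has an accumulation point, and each of its accumulation points is an SKKT point.*

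*Proof.* By (3.2) and Lemma 3.2, the values $F(p_k)$ do not increase, so

$$F_0(x_k)\le F_0(x_k)+\frac\sigma2\|g(x_k)+\mu y_k\|^2=F(p_k)\le F(p_0).$$

By (G1) and (G2), it follows that $\{F(p_k)\}$ and $\{y_k\}$ are bounded. As $z_k\in\mathbf R^n_\rho$, the sequence $\{w_k\}$ is bounded and has an accumulation point.

Next we show that $\Delta p_k\to0$. Put $s_k=\alpha_k\Delta p_k$. From (3.2), Lemma 3.2 and $\alpha_k\le1$,

$$\varepsilon_0\gamma\|s_k\|^2\le F(p_k)-F(p_{k+1}), \tag{3.5}$$

so $s_k\to0$. If $\alpha_k=1$, then $\Delta p_k=s_k$, and we set $q_k=p_k$. Otherwise $\alpha_k/\beta$ violates (3.2). The mean value theorem then gives a point $q_k$ between $p_k$ and $p_k+s_k/\beta$ with $\nabla F(q_k)^T\Delta p_k>-\varepsilon_0\delta_k$, whence

$$\big(\nabla F(q_k)-\nabla F(p_k)\big)^T\Delta p_k>(1-\varepsilon_0)\delta_k\ge(1-\varepsilon_0)\gamma\|\Delta p_k\|^2.$$

Thus, for every $k$,

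$$\|\Delta p_k\|\le\|s_k\|+\frac{\|\nabla F(q_k)-\nabla F(p_k)\|}{(1-\varepsilon_0)\gamma},\qquad \|q_k-p_k\|\le\frac{\|s_k\|}\beta. \tag{3.6}$$

Since $\nabla F$ is uniformly continuous on bounded sets, $\Delta p_k\to0$.

Finally, $\{G_k\}$ is bounded by (G3), and $\{A_k\}$ and $\{V_k\}$ are bounded by continuity. So Lemma 3.1 yields

$$r(\bar w_k)\to0\qquad\text{and}\qquad w_{k+1}-\bar w_k\to0.$$

Every accumulation point $\hat w$ of $\{w_k\}$ is therefore an accumulation point of $\{\bar w_k\}$, and $r(\hat w)=0$ by continuity. Its $z$-part lies in the closed set $\mathbf R^n_\rho$, so $\hat w$ is an SKKT point. □

The same inequalities show when the stopping test is met.

**Corollary 3.4.** *Let $\{w_k\}$ be an infinite sequence produced by Algorithm LS without Step 1, for which Assumption G holds. Then $r(w_k)\to0$, so the test in Step 1 is met after finitely many iterations for every $\varepsilon'>0$. If, in addition, $f$ and $g$ are twice continuously differentiable, then $S=\sum_k\|r(w_k)\|^2$ is finite, and the test is met for some $k\le S/(\varepsilon')^2$.*

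*Proof.* The sequence $\{w_k\}$ is bounded, and the continuous map $r$ vanishes at all its accumulation points. Hence $r(w_k)\to0$.

In the twice continuously differentiable case, $\nabla F$ and $r$ are Lipschitz continuous on bounded sets. Then (3.3) and (3.4) give $\|r(w_{k+1})\|=O(\|\Delta p_k\|)$, and (3.6) gives $\|\Delta p_k\|=O(\|s_k\|)$. Summing (3.5) shows that $S<\infty$. If the test fails for $k=0,\dots,N-1$, then $N(\varepsilon')^2\le S$. □

## 4 Conclusions

The convergence theorem of Igarashi and Yabe follows from the identity (3.3), the distance bound (2.4) and a standard line search estimate. Beyond the positive definiteness of $B_k$ assumed in (G3), the proof uses only the boundedness of $V_k$, and it never asks whether a full step in $z$ is taken. All results concern the inner iteration with $\mu$ and $\rho$ fixed. In particular, the constant $S$ in Corollary 3.4 depends on these parameters and on the generated sequence, and no complexity bound for the outer iteration is claimed.
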